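\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\hM}{\hat{M}}
\newcommand{\hn}{\hat{n}}
\newcommand{\hg}{\hat{g}}
\newcommand{\hx}{\hat{x}}
\newcommand{\hR}{\hat{R}}
\newcommand{\dr}{\mathscr{D}_{R}}
\newcommand{\lr}{\mathscr{L}_{R}}
\newcommand{\odr}{\mathcal{O}_{\mathscr{D}_{R}}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\Spin}{\mathrm{Spin}}
\newcommand{\so}{\mathfrak{so}}
\DeclareMathOperator{\IM}{im}
\DeclareMathOperator{\ad}{ad}
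\DeclareMathOperator{\RE}{Re}

\begin{document}

\title{Adding Dimensions to a Rolling Manifold:\\ a Sharp Orbit Bound and Local Counterexamples\\ in Dimensions Seven and Eight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a Riemannian manifold $M$ of dimension $n\geq 2$ roll, without spinning or slipping, on a Riemannian manifold $\hM$ of dimension $\hn>n$. We ask what survives when the rolling manifold is given more dimensions. An open orbit of $M$ extends to orbits of $\R\times M$ of codimension at most $\hn-n-1$, and analytic metrics on tori show that this bound cannot be lowered. Complete controllability is much more rigid. For $n<m\leq\hn$, it passes from $M$ to every $m$-dimensional product $M'\times M$ and, if $\hM$ is complete, to every $m$-manifold containing $M$ as a totally geodesic submanifold, unless $\hn\in\{7,8\}$ and $n\leq \hn-5<m$. For each excluded triple we construct an incomplete metric on a ball, with holonomy contained in $G_2$ or $\Spin(7)$, on which $\R^n$ rolls controllably and $\R^m$ does not.
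\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the model of Mortada, Kokkonen and Chitour \cite{MKC} for the rolling, without spinning or slipping, of a Riemannian manifold $(M,g)$ of dimension $n$ on a Riemannian manifold $(\hM,\hg)$ of dimension $\hn>n$. A state is an isometric linear map $A:T_xM\to T_{\hx}\hM$. The states form a manifold $Q=Q(M,\hM)$, and the admissible motions are the curves tangent to a distribution $\dr$ of rank $n$. One would like to know how large the orbits of $\dr$ are, and above all when there is only one. In that case the system is completely controllable, and we say that $M$ \emph{rolls controllably} on $\hM$.

For equal dimensions, criteria in terms of curvature and holonomy are given in \cite{CK,Grong}. For $n<\hn$, it is shown in \cite[Proposition 5.11]{MKC} that a complete totally geodesic submanifold of $\hM$ of dimension between $n$ and $\hn-1$ prevents controllability, and the non-open orbits for $(n,\hn)=(2,3)$ are studied in \cite{MCKW}.

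Once the dimensions may differ, one can also fix $\hM$ and enlarge $M$. This is done in \cite[Section 4.2]{MKC} for $\hn=n+1$, with $M$ replaced by $\R\times M$. The outcome, \cite[Corollary 4.14]{MKC}, is that an open orbit of $M$ gives an orbit of $\R\times M$ of codimension at most one. When $\hn=n+1$, the image of the new direction is determined by $A$. In higher codimension it is a free unit normal vector, on which the controls of $M$ act only through parallel transport. We know of no earlier result for that situation.

Our purpose is to find the limits of this comparison, for all $2\leq n<\hn$.
\begin{itemize}
\item[(i)] An open orbit of $M$ extends to orbits of $\R\times M$ of codimension at most $\hn-n-1$ (Proposition \ref{p:bound}). This elementary bound is optimal. For $\hn\geq n+2$ it is attained with $M=\R^n$, with $\hM$ an analytic torus, and with an orbit which is open and dense (Theorem \ref{t:twisted}).
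\item[(ii)] If the orbit is the whole of $Q$, the loss disappears, apart from a few dimensions. Let $n<m\leq\hn$, and call the triple $(n,m,\hn)$ \emph{exceptional} if
\begin{equation}\label{e:exc}
\hn\in\{7,8\}\quad\text{and}\quad n\leq \hn-5<m .
\end{equation}
For any other triple, if $M$ rolls controllably on $\hM$, then so does every $m$-dimensional product $M'\times M$. When $\hM$ is complete, so does every $m$-manifold containing $M$ as a totally geodesic submanifold (Theorem \ref{t:main}).
\item[(iii)] For every exceptional triple the statement on products is false. There is a metric on a ball of dimension $\hn$, with holonomy contained in $G_2$ or $\Spin(7)$, on which $\R^n$ rolls controllably while $\R^m$ does not (Theorem \ref{t:exc}).
\end{itemize}
Thus, among Riemannian manifolds which are not required to be complete, \eqref{e:exc} is exactly the list of dimensions in which adding a factor can destroy controllability. The examples in (iii) are incomplete, whereas \cite{MKC} assumes completeness. We do not know whether complete ones exist. For $\hn\neq7,8$, it follows that the dimensions $n\in[2,\hn]$ of the manifolds which roll controllably on $\hM$, if there are any, fill an interval ending at $\hn$. Every such interval is realized by a torus (Corollary \ref{c:interval}).

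The proof of (ii) is topological. A failure of controllability reduces the structure group of $\SO(\hn)\to\SO(\hn)/\SO(\hn-n)$, and such reductions rarely exist. This strategy is that of Brin and Gromov \cite{BG} for frame flows in negative curvature (see also \cite{CLMS}), where the base is a sphere. The group which appears here is a horizontal holonomy group in the sense of \cite{HMCK,CGJK}. All our examples come from one dimension count in spaces of jets. Counts of this kind exclude totally geodesic submanifolds for generic metrics in \cite{LP}; see also \cite{MW}. Here the count has to yield the full bracket generating condition, and to do so inside thin classes of metrics, such as those with exceptional holonomy. It is carried out in Section \ref{s:motions}. Sections \ref{s:orbits} and \ref{s:contr} contain the main results, and the topology is gathered in the Appendix.

\section{Notations}

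Riemannian manifolds are smooth, connected and oriented. They are complete only when this is said. The Levi-Civita connection and the curvature of $(\hM,\hg)$ are $\hat\nabla$ and $\hR$. We always have $2\leq n\leq\hn$, and we put
\[
d:=\hn-n .
\]
The standard basis of a Euclidean space is $(\varepsilon_i)$, and $\T^{\hn}=\R^{\hn}/2\pi\mathbb{Z}^{\hn}$. We write $V_{N,r}=\SO(N)/\SO(N-r)$ for the Stiefel manifold, which is $(N-r-1)$-connected, and
\[
\xi_{n,d}:\ \SO(n+d)\to V_{n+d,n}
\]
for the canonical principal $\SO(d)$-bundle. In particular, $\xi_{1,d}$ is the frame bundle of $S^d$.

Bivectors are also regarded as skew forms on covectors, and $\iota_\kappa(v\wedge w)=\kappa(v)w-\kappa(w)v$. For a subspace $\Pi\subset\R^{\hn}$, we let $\Pi\wedge\R^{\hn}$ be the span of the $v\wedge w$ with $v\in\Pi$. Given an inner product, skew endomorphisms are identified with $2$-forms, and $\Pi\wedge\R^{\hn}$ is then the annihilator of $\so(\Pi^\perp)$.

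We use the Orbit Theorem and the Chow--Rashevskii Theorem \cite{AS}. The orbits of a distribution are initial submanifolds, on which the flows of its sections act transitively. A bracket generating distribution on a connected manifold has a single orbit.

\section{Rolling Motions}\label{s:motions}

\subsection{The State Space}

Following \cite{MKC}, $Q=Q(M,\hM)$ is the set of $q=(x,\hx;A)$, where $A:T_xM\to T_{\hx}\hM$ is linear and isometric, and preserves orientation if $n=\hn$. It is a bundle over $M\times\hM$ with fiber $V_{\hn,n}$.

\begin{definition}
An absolutely continuous curve $(\gamma,\hat\gamma;A)$ in $Q$ is a \emph{rolling curve} if $\dot{\hat\gamma}=A\dot\gamma$ and $A$ takes parallel fields along $\gamma$ to parallel fields along $\hat\gamma$.
\end{definition}

These are the curves tangent to $\dr$. The lift of a vector $X$ of $M$ to $\dr$ is $\lr(X)$, and the orbit of $q$ is $\odr(q)$. If $\hM$ is complete, any piecewise smooth path in $M$ lifts to a rolling curve from any state above its initial point \cite[Proposition 3.12]{MKC}. Along a rolling curve, $\IM A$ and $(\IM A)^\perp$ are parallel in $\hM$.

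\subsection{The Lie Brackets when $M=\R^n$}

We give a criterion for $\dr$ to be bracket generating for most metrics $\hg$ in a prescribed class. Let $\mathcal U$ be an open set of $n$-planes in $\R^{\hn}$.

\begin{definition}
A \emph{wave} is a pair $(\kappa,S)$ formed by a complex covector and a complex symmetric bilinear form on $\R^{\hn}$. A set $\mathcal W$ of waves is \emph{ample over} $\mathcal U$ if, for every basis $(e_1,\dots,e_n)$ of a plane $\Pi\in\mathcal U$, every index $a$ and every non-zero $\beta\in\Pi\wedge\R^{\hn}$, there are an index $b$ and a wave $(\kappa,S)\in\mathcal W$ such that
\begin{equation}\label{e:ample}
\kappa(e_a)\,S\big(\iota_\kappa(e_a\wedge e_b),\iota_\kappa\beta\big)\neq0 .
\end{equation}
\end{definition}

\begin{definition}
A \emph{$\mathcal W$-tower} is a sequence of surjective submersions $E_0\leftarrow E_1\leftarrow\cdots$, with compatible smooth maps from $E_r$ to the $r$-jets at $0$ of Riemannian metrics on $\R^{\hn}$, which has the following property. For all $r\geq2$, $z\in E_r$, $(\kappa,S)\in\mathcal W$ and $c\in\C$, there is a smooth curve $z_t$ with $z_0=z$, lying in a fiber of $E_r\to E_{r-1}$, along which the jet of the metric changes by
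\begin{equation}\label{e:wave}
t\RE\big(c\,\kappa(\hx)^rS\big).
\end{equation}
A point $z\in E_r$ is \emph{bad} if, for some metric with the corresponding $r$-jet, the rolling distribution of $\R^n$ fails to be bracket generating at some state $(x,0;A)$ with $\IM A\in\mathcal U$.
\end{definition}

\begin{proposition}\label{p:jets}
There is a constant $C=C(\hn)$ with the following property. Let $\mathcal W$ be ample over $\mathcal U$, let $(E_r)$ be a $\mathcal W$-tower, and let $Z\to E_r$ be a submersion, with $r\geq2$. Then the points of $Z$ with bad image are covered by the smooth images of finitely many manifolds of dimension at most $\dim Z+C-r$.
\end{proposition}

\begin{proof}
Let $F$ be the oriented orthonormal frame bundle of a metric $\hg$. Its standard horizontal fields $B(v)$, $v\in\R^{\hn}$, and its fundamental fields $\Omega^*$, $\Omega\in\so(\hn)$, satisfy
\[
[\Omega^*,B(v)]=B(\Omega v),\qquad [B(v),B(w)]=-\hR(v,w)^*,
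\]
where $\hR$ is read in the frame. We have $Q=\R^n\times F/\SO(d)$, and $\lr(\partial_a)$ is the projection of $\partial_a+B(\varepsilon_a)$. Fix $a,b\leq n$ and write
\[
\big(\ad B(\varepsilon_a)\big)^jB(\varepsilon_b)=B(y_j)+\Omega_j^* .
\]
For $j\geq1$ this field projects to $(\ad\lr(\partial_a))^j\lr(\partial_b)$. If a prime denotes the derivative along $B(\varepsilon_a)$, then $y_0=\varepsilon_b$, $\Omega_0=0$ and
\[
y_{j+1}=y_j'-\Omega_j\varepsilon_a,\qquad \Omega_{j+1}=\Omega_j'-\hR(\varepsilon_a,y_j).
\]
We now view $y_j$ and $\Omega_j$ as tensors at $0$ depending on the vectors $e_i=A\varepsilon_i$, and let $\hR^{(i)}=\hat\nabla^i_{e_a,\dots,e_a}\hR$. By induction, for $s\geq2$,
\begin{equation}\label{e:top}
y_{s-1}\equiv0,\qquad \Omega_{s-1}\equiv-\hR^{(s-2)}(e_a,e_b),\qquad y_s\equiv(s-1)\hR^{(s-2)}(e_a,e_b)e_a ,
\end{equation}
modulo polynomials in the $\hR^{(i)}$ with $i<s-2$. The displayed terms depend on the $s$-jet of $\hg$, and the omitted ones on its $(s-1)$-jet.

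Up to sign, the second order part of $\hR_{ijkl}$ in coordinates is
\[
\tfrac12\big(\partial_i\partial_k\hg_{jl}+\partial_j\partial_l\hg_{ik}-\partial_i\partial_l\hg_{jk}-\partial_j\partial_k\hg_{il}\big).
\]
Hence the perturbation \eqref{e:wave} of degree $s$ changes $\hR^{(s-2)}(e_a\wedge e_b,\beta)$ by
\begin{equation}\label{e:change}
\pm\, t\,\frac{s!}{2}\RE\Big(c\,\kappa(e_a)^{s-2}\,S\big(\iota_\kappa(e_a\wedge e_b),\iota_\kappa\beta\big)\Big).
\end{equation}

Suppose that $\dr$ is not bracket generating at $(x,0;A)$, and let $\Pi=\IM A$. Then the above brackets do not span the tangent space $\R^{\hn}\oplus\so(\hn)/\so(\Pi^\perp)$ of $F/\SO(d)$. So there is a non-zero pair $(p,\beta)\in\R^{\hn}\oplus(\Pi\wedge\R^{\hn})$ with
\begin{equation}\label{e:ann}
\hg(p,y_j)+\Omega_j(\beta)=0\qquad\text{for all } j\geq1 \text{ and all } a,b .
\end{equation}

Consider the manifold of quadruples $(z,e,p,\beta)$, where $z\in Z$, the $n$-frame $e$ is orthonormal for the $0$-jet given by $z$ and spans a plane $\Pi\in\mathcal U$, and $(p,\beta)\in\R^{\hn}\oplus(\Pi\wedge\R^{\hn})$. Its dimension is at most $\dim Z+C-1$ for a suitable $C(\hn)$. We distinguish two submanifolds.

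The submanifold $\{\beta\neq0\}$ is covered by the open sets $\mathcal X_{ab}$ on which \eqref{e:ample} holds for some wave of $\mathcal W$. On $\mathcal X_{ab}$ put
\[
f_s=\hg(p,y_{s-1})+\Omega_{s-1}(\beta),\qquad 2\leq s\leq r .
\]
On the submanifold $\{\beta=0,\ p\neq0\}$, one of $e_1\wedge p$ and $e_2\wedge p$ is non-zero. It is therefore covered by the relatively open sets $\mathcal Y_{ab}$ on which \eqref{e:ample}, with $e_a\wedge p$ in place of $\beta$, holds for some wave of $\mathcal W$. On $\mathcal Y_{ab}$ put
\[
f_s=\hg(p,y_s),\qquad 2\leq s\leq r .
\]

In both cases $f_s$ depends on $z$ only through its image in $E_s$. By \eqref{e:top} and \eqref{e:change}, with a suitable $c$, it has non-zero derivative in a direction which fixes $e$, $p$, $\beta$ and the image in $E_{s-1}$. Such a direction lifts to $Z$, since $Z\to E_s$ is a submersion, and it annihilates $f_2,\dots,f_{s-1}$. Thus $df_2,\dots,df_r$ are everywhere independent. Their common zero set $\{f_2=\dots=f_r=0\}$ in $\mathcal X_{ab}$ or $\mathcal Y_{ab}$ is a manifold of dimension at most $\dim Z+C-r$. By \eqref{e:ann}, the projections of these manifolds cover the points with bad image.
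\end{proof}

\begin{lemma}\label{l:ample}
Let $S$ be a real symmetric form which is positive definite on each plane of $\mathcal U$. Then $\{(\kappa,S)\mid\kappa\text{ real}\}$ is ample over $\mathcal U$.
\end{lemma}

\begin{proof}
Fix $e$, $a$ and $\beta\in\Pi\wedge\R^{\hn}$, and suppose that \eqref{e:ample} fails for all $b$ and $\kappa$. Put $\alpha_b=S(e_b,\cdot)$ and $u_b=\iota_{\alpha_b}\beta$. Since $S(e_b,\iota_\kappa\beta)=-\kappa(u_b)$, we obtain the polynomial identities
\[
\kappa(e_a)\kappa(u_b)=\kappa(e_b)\kappa(u_a).
\]
As $n\geq2$, unique factorization gives a number $\lambda$ with $u_b=\lambda e_b$ for all $b$, including $b=a$. Then $0=\beta(\alpha_a,\alpha_a)=\lambda S(e_a,e_a)$, so $\lambda=0$ and all the $\alpha_b$ lie in the kernel of $\beta$. They restrict to a basis of $\Pi^*$, so together with the annihilator $\Pi^0$ they span all covectors. Since $\beta$ vanishes on $\Pi^0\times\Pi^0$, we get $\beta=0$.
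\end{proof}

\section{Rolling Orbits of $\R\times M$}\label{s:orbits}

In this section $d\geq1$. Let $Q^{(1)}=Q(\R\times M,\hM)$, and let $\tau$ be the coordinate of $\R$. We say that $q^{(1)}=((\tau,x),\hx;A^{(1)})$ \emph{extends} $q=(x,\hx;A)$ if $A^{(1)}|_{T_xM}=A$.

\subsection{A General Lower Bound}

\begin{proposition}\label{p:bound}
If $\odr(q)$ is open in $Q$, then the orbit of every extension $q^{(1)}$ of $q$ has codimension at most $d-1$ in $Q^{(1)}$.
\end{proposition}

\begin{proof}
The level set $Q_\tau$ of $\tau$ through $q^{(1)}$ is a bundle over $Q$ with fiber $V_{d,1}$, so $\dim Q^{(1)}=\dim Q+d$. By parallel transport of $A^{(1)}\partial_\tau$, every rolling curve of $Q$ lifts to a rolling curve in $Q_\tau$. The orbit of $q^{(1)}$ under these lifted motions maps onto $\odr(q)$, so by Sard's theorem its dimension is at least $\dim Q$. It is contained in $\odr(q^{(1)})$. The latter is also tangent to $\lr(\partial_\tau)$, which is transverse to $Q_\tau$. Hence $\dim\odr(q^{(1)})\geq\dim Q+1$.
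\end{proof}

For $d=1$ the extended orbit is thus open, and the codimension one allowed by \cite[Corollary 4.14]{MKC} never occurs.

\subsection{A Construction when $\hn-n\geq2$}

\begin{theorem}\label{t:twisted}
Let $n\geq2$, $d\geq2$ and $M=\R^n$. There is a real analytic metric on $\hM=\T^{\hn}$ such that:
\begin{itemize}
\item[(i)] the complement of a closed submanifold $\Sigma\subset Q$ of codimension $d$ is a single orbit;
\item[(ii)] every point of that orbit has an extension whose orbit has codimension exactly $d-1$ in $Q^{(1)}$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\hx=(t,y)\in\T^1\times\T^{\hn-1}$ and consider the twisted products
\[
\hg=dt^2+f(t,y)\,|dy|^2,\qquad f>0 .
\]
The unit field $U=\partial_t$ satisfies $\hat\nabla_XU=\mu\,(X-\hg(X,U)U)$, with $\mu=\partial_tf/(2f)$. Let $U^\perp$ be the component of $U$ orthogonal to $\IM A$. Along a rolling curve, $\IM A$ is parallel and contains $\dot{\hat\gamma}$, so
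\begin{equation}\label{e:U}
\hat\nabla_{\dot{\hat\gamma}}U^\perp=-\mu\,\hg(\dot{\hat\gamma},U)\,U^\perp .
\end{equation}
Therefore $\Sigma=\{U\in\IM A\}$, a closed submanifold of codimension $d$, is a union of orbits. For the same reason, so is the submanifold $\Sigma^{(1)}=\{U\in\IM A^{(1)}\}$, which has codimension $d-1$ in $Q^{(1)}$.

We now choose $f$. Let $\mathcal U$ be the set of $n$-planes not containing $\partial_t$. By Lemma \ref{l:ample}, the set $\mathcal W$ of real waves $(\kappa,|dy|^2)$ is ample over $\mathcal U$. The spaces $E_r$ of $r$-jets at $0$ of positive functions $f$ form a $\mathcal W$-tower. Take $r>C+\hn$, and let $\mathcal P$ be the manifold of positive trigonometric polynomials of degree at most $r$ in each variable. The map
\[
Z=\mathcal P\times\T^{\hn}\to E_r,\qquad (f,\hx)\mapsto j^r_0f(\hx+\cdot),
\]
is a submersion, because trigonometric polynomials of that degree realize every $r$-jet at any given point. By Proposition \ref{p:jets}, the pairs with bad image are covered by manifolds of dimension less than $\dim\mathcal P$. Their projection to $\mathcal P$ has measure zero, and we choose $f$ outside it.

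Then $\dr$ is bracket generating on $Q\setminus\Sigma$, which is connected because $d\geq2$. This proves (i). Given $q\notin\Sigma$, extend it by $A^{(1)}\partial_\tau=U^\perp/|U^\perp|$. The orbit of this extension lies in $\Sigma^{(1)}$, so its codimension is at least $d-1$. Proposition \ref{p:bound} gives equality.
\end{proof}

\begin{remark}
By \eqref{e:U}, the normal vector $U^\perp/|U^\perp|$ is parallel along every rolling curve of the open dense orbit, so that the normal frame cannot be controlled. This vector field is singular along $\Sigma$. The next section shows that, in most dimensions, such a loss of control cannot take place on the whole of $Q$.
\end{remark}

\section{Controllability Results}\label{s:contr}

\subsection{The Non-Exceptional Dimensions}

The following topological statement is proved in the Appendix.

\begin{proposition}\label{p:top}
Let $n,d\geq2$. If $\xi_{n,d}$ reduces to a proper closed connected subgroup $H$ of $\SO(d)$, then $(n,d)$ is $(2,5)$, $(3,5)$ or $(2,6)$. In the last case $H$ is $\SU(3)$ or $\mathrm U(3)$, for some orthogonal complex structure on $\R^6$.
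\end{proposition}

We also need the reduction theorem for horizontal holonomy (cf. \cite{HMCK,CGJK}), whose short proof we recall.

\begin{lemma}\label{l:hol}
Let $P\to Q$ be a principal $G$-bundle with a $G$-invariant lift of a completely controllable distribution on $Q$. Then each orbit $\Oh$ of the lift is a reduction of $P$ to a Lie subgroup $H\subset G$, which need not be closed or connected.
\end{lemma}

\begin{proof}
Admissible curves lift, so $\Oh\to Q$ is onto and has a regular point by Sard's theorem. The flows of lifted fields are transitive on $\Oh$ and cover flows of $Q$, so $\Oh\to Q$ is a submersion. Since $G$ permutes the orbits, each fiber of $\Oh$ is an orbit of $H=\{h\mid\Oh h=\Oh\}$. This subgroup is an initial submanifold of $G$, hence a Lie subgroup, and local sections of $\Oh\to Q$ give local trivializations.
\end{proof}

\begin{theorem}\label{t:main}
Let $2\leq n<m\leq\hn$, with $(n,m,\hn)$ not exceptional in the sense of \eqref{e:exc}. Assume that $M$ rolls controllably on $\hM$. Then an $m$-dimensional Riemannian manifold $N$ rolls controllably on $\hM$ in each of the following cases:
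\begin{itemize}
\item[(i)] $N$ is a Riemannian product $M'\times M$;
\item[(ii)] $\hM$ is complete and there is a totally geodesic isometric immersion $M\to N$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $j:M\to N$ be a totally geodesic isometric immersion. Without any completeness assumption, we show that
\begin{equation}\label{e:claim}
\text{all the states of $Q(N,\hM)$ above $j(M)$ lie in one orbit.}
\end{equation}
This suffices. In case (ii), any state can be rolled to a state above $j(M)$. In case (i), \eqref{e:claim} assigns an orbit to each slice $\{x'\}\times M$. Short rolling motions join a slice to all nearby slices, so this orbit is locally constant in $x'$, hence constant.

Let $k=m-n\leq d$, and let $\nu$ be the normal bundle of $j$. Both $\nu_x$ and $(\IM A)^\perp$ are naturally oriented. Let $P\to Q(M,\hM)$ be the principal $\SO(d)\times\SO(k)$-bundle whose fiber at $(x,\hx;A)$ consists of the pairs of oriented orthonormal frames $(\hat v_1,\dots,\hat v_d)$ of $(\IM A)^\perp$ and $(v_1,\dots,v_k)$ of $\nu_x$. Since $j$ is totally geodesic, parallel transport in $\hM$ and in $N$ defines an invariant lift of $\dr$ to $P$. Define
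\[
\Phi:P\to Q(N,\hM)
\]
by extending $A$ through $v_i\mapsto\hat v_i$, $i\leq k$. This map takes lifted curves to rolling curves, and its image is the set of states above $j(M)$.

Let $\Oh$ and $H$ be as in Lemma \ref{l:hol}. The extensions of a given $A$ form a copy of $V_{d,k}$. If $H$ is transitive on $V_{d,k}$, then $\Phi(\Oh)=\Phi(P)$ and \eqref{e:claim} follows. For $d=1$ this space is a point, so assume $d\geq2$.

Fix $(x,\hx)$. The fiber $V\cong V_{\hn,n}$ of $Q$ above it is simply connected. A component $\Oh_0$ of $\Oh|_V$ is therefore a principal bundle over $V$ for the identity component $H_0$ of $H$. Its associated $\SO(d)$-bundle is $\xi_{n,d}$. Its associated $\SO(k)$-bundle is trivial, because $\nu_x$ does not depend on $A$. Let $H_1\subset\SO(d)$ and $H_2\subset\SO(k)$ be the projections of $H_0$.

We apply Proposition \ref{p:top} to the closure of $H_1$. A connected Lie subgroup contains the commutator subgroup of its closure, and connected Lie subgroups of $\SO(2)$ are closed. Hence either $H_1=\SO(d)$, or $(n,m,\hn)=(2,3,8)$ and $H_1\supset\SU(3)$. In both cases $H_1$ is transitive on $S^{d-1}$, which settles the case $k=1$.

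Let $k\geq2$. Then $\xi_{n,d}$ has no reduction to a proper closed connected subgroup, and $H_1=\SO(d)$. The kernel $L$ of $H_0\to H_2$ is a normal Lie subgroup of $\SO(d)$, and it is enough to prove $L=\SO(d)$. Suppose not. Observe that, over a simply connected submanifold of $V$ on which the $H_2$-bundle $\Oh_0/L$ is trivial, $\xi_{n,d}$ reduces to the identity component $L_0$ of $L$.

If $d\neq4$, then $\so(d)$ has no proper non-zero ideal, so $L_0=\{1\}$ and $\dim H_2=\dim H_0\geq\dim\SO(d)$. As $k\leq d$, this forces $H_2=\SO(k)$. Then $\Oh_0/L$ is trivial over $V$, and so is $\xi_{n,d}$, a contradiction.

If $d=4$, then $H_2$ is abelian, or equal to $\SO(4)$, or has exactly one simple factor. In each case $\pi_3(H_2)\to\pi_3(\SO(k))$ is injective, in the last one because a simple subgroup has non-zero Dynkin index. So $\Oh_0/L$ is trivial over the sphere $S^4\subset V$ obtained by fixing $n-1$ vectors. Hence $\xi_{1,4}$ reduces to $L_0$, which is trivial or a normal subgroup $\SU(2)$. This is impossible, since $S^4$ has no almost complex structure.
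\end{proof}

\subsection{The Exceptional Dimensions}

Let $G=G_2\subset\SO(7)$ if $\hn=7$, and $G=\Spin(7)\subset\SO(8)$ if $\hn=8$, with Lie algebra $\mathfrak g$. We use the following standard facts (see \cite{Bryant}). The group $G$ is connected, $\mathfrak g_{\C}$ is simple, and $\C^{\hn}$ is an irreducible representation. The group $G$ fixes a non-zero form of degree $\hn-4$, and it is transitive on $V_{\hn,n}$ for $n\leq\hn-5$. The stabilizer of an $(\hn-5)$-frame is $\SU(2)$, acting in the usual way on $\R^{\hn}=\C^2\oplus\R^{\hn-4}$.

A $G$-structure is \emph{torsion-free} if, in adapted coframes, the Levi-Civita connection form of its metric takes values in $\mathfrak g$. This is an analytic quasilinear system of first order, and Bryant \cite{Bryant} proved that it is involutive (see \cite[Section 0.5]{Bryant2} for a summary of the setting). By the prolongation theorem and the Cartan--K\"ahler theorem \cite[Chapters III, VI and IX]{BCG}, involutivity has the following consequence.
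\begin{itemize}
\item[(B)] Let $E_r$ be the set of $r$-jets at $0$ of analytic torsion-free $G$-structures which are defined near $0\in\R^{\hn}$ and equal to the standard one at $0$. Then $E_r\to E_{r-1}$ is a smooth affine bundle. It is modelled on the homogeneous polynomial solutions of degree $r$ of the system linearized at the flat structure.
\end{itemize}

\begin{lemma}\label{l:G}
Let $\mathcal W$ be the set of waves $(\kappa,u\otimes u)$, where $\kappa,u$ are complex covectors with $\kappa\wedge u\in\mathfrak g_{\C}$. Then the spaces $E_r$ of {\rm(B)} form a $\mathcal W$-tower. If $2\leq n\leq\hn-5$, then $\mathcal W$ is ample over the set of all $n$-planes.
\end{lemma}

\begin{proof}
Let $h$ be a field of symmetric matrices. To first order in $t$, the coframe $(I+th/2)\,d\hx$ has metric $I+th$ and connection form
\[
\omega_{ij}=\frac t2\sum_l(\partial_jh_{il}-\partial_ih_{jl})\,d\hx^l .
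\]
For $h=\RE(c\,\kappa(\hx)^ru\otimes u)$ this equals
\[
\frac{tr}2\RE\big(c\,\kappa(\hx)^{r-1}(u_i\kappa_j-\kappa_iu_j)\,u\big),
\]
which takes values in $\mathfrak g$. Thus $h$ defines a homogeneous solution of degree $r$ of the linearized system, and the first assertion follows from (B).

If $z_1,z_2$ are the coordinates of the summand $\C^2$, the decomposable form $\zeta=dz_1\wedge d\bar z_2$ lies in $\mathfrak{su}(2)_{\C}\subset\mathfrak g_{\C}$. So each $\sigma\in G$ gives a wave of $\mathcal W$, with $\kappa=\sigma\cdot dz_1$ and $u=\sigma\cdot d\bar z_2$. For this wave, the left side of \eqref{e:ample} is
\begin{equation}\label{e:three}
(\sigma\cdot dz_1)(e_a)\ \ (\sigma\cdot\zeta)(e_a\wedge e_b)\ \ (\sigma\cdot\zeta)(\beta).
\end{equation}
Take any $b\neq a$. The first factor is not identically zero in $\sigma$, by irreducibility. The forms $\sigma\cdot\zeta$ span $\mathfrak g_{\C}$, by simplicity. Transitivity on $V_{\hn,n}$ gives
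\[
\mathfrak g+\so(\Pi^\perp)=\so(\hn),
\]
so no non-zero element of $\Pi\wedge\R^{\hn}$ is annihilated by $\mathfrak g$. Hence the other two factors are not identically zero either. All three are analytic on the connected group $G$, so \eqref{e:three} is non-zero for some $\sigma$.
\end{proof}

\begin{theorem}\label{t:exc}
Let $\hn\in\{7,8\}$. There is a real analytic, incomplete metric on an open ball $\hM\subset\R^{\hn}$, with holonomy contained in $G$, such that:
\begin{itemize}
\item[(i)] for $2\leq n\leq\hn-5$, the distribution $\dr$ is bracket generating on all of $Q(\R^n,\hM)$, so that $\R^n$ rolls controllably on $\hM$;
\item[(ii)] for $\hn-5<m\leq\hn$, the space $\R^m$ does not roll controllably on $\hM$;
\item[(iii)] no Riemannian manifold of dimension $\hn-4$ rolls controllably on $\hM$.
\end{itemize}
In particular, Theorem \ref{t:main}(i) fails for every exceptional triple.
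\end{theorem}

\begin{proof}
Apply Proposition \ref{p:jets} to the tower of Lemma \ref{l:G}, with $Z=E_r$ and $r>C$. For each $n$ as in (i), the bad points have measure zero in $E_r$. Choose a point which is bad for none of these $n$, and an analytic torsion-free $G$-structure with that jet. Then $\dr$ is bracket generating at every state $(x,0;A)$. This condition is open and independent of $x$, and $V_{\hn,n}$ is compact. It therefore holds above a small ball $\hM$ around $0$, which proves (i).

The structure carries a non-zero parallel form $\varphi$ of degree $l=\hn-4$. For $m\geq l$, the function $\varphi(A\varepsilon_1,\dots,A\varepsilon_l)$ is constant along the rolling curves of $Q(\R^m,\hM)$. It takes both signs, which gives (ii). For a manifold of dimension $l$, the same argument applies to the quotient of $A^*\varphi$ by the volume form.
\end{proof}

\subsection{The Dimensions of Controllable Rolling}

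Let $I(\hM)$ be the set of $n\in\{2,\dots,\hn\}$ such that some $n$-dimensional manifold rolls controllably on $\hM$.

\begin{corollary}\label{c:interval}
\begin{itemize}
\item[(i)] If $\hn\neq7,8$, then $I(\hM)$ is empty or of the form $\{n_0,\dots,\hn\}$. For $\hn=7,8$, this fails for the balls of Theorem \ref{t:exc}.
\item[(ii)] For all $2\leq n_0\leq\hn$, there is a conformally flat analytic metric on $\T^{\hn}$ with $I(\T^{\hn})=\{n_0,\dots,\hn\}$.
\end{itemize}
\end{corollary}

\begin{proof}
Item (i) follows from Theorems \ref{t:main} and \ref{t:exc}. For (ii), let $\rho=\sum_{i\geq n_0}(1-\cos\hx^i)$ and consider the metrics $(1+\rho f)|d\hx|^2$, with $f\in\mathcal P$ as in the proof of Theorem \ref{t:twisted}. The function $\rho$ vanishes to second order on a subtorus $\hat N$ of dimension $n_0-1$, which is therefore totally geodesic. For $n<n_0$ and any $M$, the set $Q(M,\hat N)$ is then a proper union of orbits, as in \cite[Proposition 5.11]{MKC}.

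On $\mathcal P\times(\T^{\hn}\setminus\hat N)$, the $r$-jet of the conformal factor defines a submersion to the $r$-jets of positive functions. We use Proposition \ref{p:jets} as before, now with $S=|d\hx|^2$ in Lemma \ref{l:ample}. For almost every $f$ and all $n\geq n_0$, the rolling distribution of $\R^n$ is bracket generating above the connected set $\T^{\hn}\setminus\hat N$. A state above $\hat N$ can be rolled off $\hat N$, since $n>\dim\hat N$. Hence there is only one orbit.
\end{proof}

\section{Appendix}

We prove Proposition \ref{p:top}, using the following classical results.
\begin{itemize}
\item[(T1)] For $r,d\geq2$, the bundle $V_{r+d,r+1}\to V_{r+d,r}$ has a continuous section only if $(r,d)=(2,5)$ or $(3,5)$ \cite{Eckmann,Whitehead}.
\item[(T2)] For $d$ even, $\xi_{1,d}$ reduces to a proper closed connected subgroup only if $d=6$ and the subgroup is $\SU(3)$ or $\mathrm U(3)$ \cite{Leonard}.
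\item[(T3)] For $d\equiv1\pmod 4$, the sphere $S^d$ does not carry two everywhere independent vector fields \cite{SW}.
\item[(T4)] There are classes $x_j\in H^j(V_{N,r};\mathbb Z_2)$, $N-r\leq j<N$, compatible with the projections between Stiefel manifolds, such that $Sq^ix_j=\binom ji x_{i+j}$ for $i+j<N$. They restrict to the generators of the cohomology of $\R P^{N-1}/\R P^{N-r-1}\subset V_{N,r}$ \cite{Borel2,James}.
\item[(T5)] For $d$ odd, the only proper closed connected subgroup of $\SO(d)$ transitive on $S^{d-1}$ is $G_2\subset\SO(7)$, up to conjugacy \cite{Borel1}.
\item[(T6)] An irreducible closed connected subgroup of $\SO(d)$ with an orbit of codimension one in $S^{d-1}$ has the same orbits as the isotropy representation of an irreducible symmetric space of rank two \cite{HL,Dadok}. By Cartan's list, $d$ is then even or equal to $5$.
\end{itemize}
We also use an elementary observation, of the type employed for $G$-structures on spheres in \cite{CC}.
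\begin{itemize}
\item[($*$)] Let $H\subset\SO(d)$ be closed and connected, and let $v\in V_{d,r}$. If $H\to V_{d,r}$, $h\mapsto hv$, is null-homotopic, then every vector bundle of rank $d$ with structure group $H$ over the suspension of a finite complex has $r$ independent sections.
\end{itemize}
Indeed, the bundle is trivial on both cones. The constant frame $v$ on the first cone is turned by the clutching function into a null-homotopic map, which extends over the second cone.

\begin{proof}[Proof of Proposition \ref{p:top}]
For $1\leq i\leq n$, fixing $n-i$ vectors exhibits $\xi_{i,d}$ as a restriction of $\xi_{n,d}$. So all these bundles reduce to $H$. The vector bundle associated with $\xi_{i,d}$ has fiber $\{e_1,\dots,e_i\}^\perp$ at $e=(e_1,\dots,e_i)$.

\medskip
\emph{Case 1: $d$ is even.} By (T2), $d=6$ and $H$ is $\SU(3)$ or $\mathrm U(3)$. We get an orthogonal complex structure $J_e$ on $\{e_1,\dots,e_n\}^\perp$, continuous in $e$. Then $(e,e_{n+1})\mapsto J_ee_{n+1}$ defines a section of $V_{n+6,n+2}\to V_{n+6,n+1}$. By (T1), $n=2$.

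\medskip
From now on $d$ is odd. Then $H$ is not transitive on $S^{d-1}$. Otherwise $H=G_2$ by (T5), and the cross product of $e_3$ and $e_4$ in $\{e_1,e_2\}^\perp$ would give a section of $V_{9,5}\to V_{9,4}$, against (T1). An orbit map $H\to S^{d-1}$ is therefore not onto, so it is null-homotopic.

\medskip
\emph{Case 2: $d\equiv3\pmod4$, or $d=5$ and $n\geq4$.} Put $i=2$ in the first situation and $i=4$ in the second. Then $i\leq n$, $i<d$, and $\binom{d-1}i$ is odd. The complex
\[
Y=\R P^{d+i-1}/\R P^{d-1}\subset V_{d+i,i}
\]
is $(d-1)$-connected and has dimension at most $2d-2$. By Freudenthal's theorem it has the homotopy type of a suspension. By ($*$), the bundle $V_{d+i,i+1}\to V_{d+i,i}$ has a section $s$ over $Y$. Since $H^{d-1}(Y;\mathbb Z_2)=0$, (T4) yields the contradiction
\[
0=Sq^i(s^*x_{d-1})=s^*x_{d+i-1}\neq0 .
\]

\emph{Case 3: $d\equiv1\pmod4$ and $d\geq9$.} By (T3) and ($*$), applied to $TS^d$, no orbit map $H\to V_{d,2}$ is null-homotopic.

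Let $X=Hv$ be a principal orbit in $S^{d-1}$, and let $w$ be a unit normal to $X$ in $S^{d-1}$ at $v$. A principal isotropy group acts trivially on the normal space, so $h\mapsto(hv,hw)$ factors through $X$. As $V_{d,2}$ is $(d-3)$-connected, we must have $\dim X=d-2$. By (T6), $H$ is reducible. It thus preserves a subspace $W$ with $1\leq\dim W\leq d/2$.

Suppose $\dim W\geq2$, and take orthonormal $2$-frames $\mathbf v$ in $W$ and $\mathbf v'$ in $W^\perp$. Then
\[
h\mapsto\cos\theta\;h\mathbf v+\sin\theta\;\mathbf v',\qquad 0\leq\theta\leq\pi/2,
\]
is a null-homotopy of the orbit map of $\mathbf v$, which is excluded. So $W$ is a line, and $H$, being connected, fixes a unit vector. This gives a section of $V_{d+2,3}\to V_{d+2,2}$, against (T1).

\medskip
The only remaining possibility with $d$ odd is $d=5$ and $n\in\{2,3\}$.
\end{proof}

\end{document}
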